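# Minimizing submodular functions in Õ(n^{7/3}) operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that, with high probability, finds an exact minimizer of a submodular function on an $n$-element set, using $n^{7/3}\log^{O(1)}n$ calls to a value-giving oracle and as many further operations. The bound does not depend on the values of the function. It holds in the model of exact real arithmetic, with square roots and random sampling at unit cost. The best published bound on the total number of steps is $n^3\log^{O(1)}n$, although that algorithm makes fewer oracle calls than ours. We do not use fast matrix multiplication.

## 1. Introduction

A real-valued function $f$ on the subsets of an $n$-element set $V$ is *submodular* if

$$f(Y)+f(Z)\ge f(Y\cap Z)+f(Y\cup Z)\qquad(Y,Z\subseteq V). \tag{1}$$

We wish to minimize $f$, given an oracle for its values. Write EO for the cost of one call, and let $\tilde O$ suppress powers of $\log n$.

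Grötschel, Lovász, and Schrijver [7] solved this problem in strongly polynomial time with the ellipsoid method. Combinatorial algorithms were found by Schrijver [17] and by Iwata, Fleischer, and Fujishige [9]. Orlin [16] reached time $O(n^5\mathrm{EO}+n^6)$, and Kamiyama [12] recently matched this with a fully combinatorial algorithm.

Cutting plane methods are faster. Lee, Sidford, and Wong [14] obtained $\tilde O(n^3\mathrm{EO}+n^4)$; see also [5], [10], [11]. The best published bound is $\tilde O(n^2\mathrm{EO}+n^3)$, due to Ene and Nguyen [6], for a randomized algorithm in exact real arithmetic. The weakly polynomial bound of [14] has a cubic term too. That term reflects about $n$ cuts, each processed with a dense $n\times n$ matrix.

We count oracle calls, arithmetic operations, square roots, comparisons, and draws of uniform or normal random numbers as one step each.

**Theorem.** *For each fixed $c>0$ there is a randomized algorithm that takes $\tilde O(n^{7/3})$ steps and returns a minimizer of any submodular function $f$ with probability at least $1-n^{-c}$.*

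The steps include the work of changing each queried set into the next. So the algorithm is faster than that of [6] by a factor $n^{2/3}$, up to logarithms, when EO is polylogarithmic. It remains faster when $\mathrm{EO}\le n^{2/3-\varepsilon}$. It does not improve the $O(n^2\log n)$ oracle calls of [6], and we do not analyse the bit lengths of its numbers.

The algorithm stores no cuts. It keeps a point and a sparse graph, in which a short edge expresses that a minimizer is unlikely to separate its ends. New edges come from a basic property of greedy vectors, also used in [17]: exchanging two consecutive elements $a,b$ of an order changes the vector by a multiple of $\chi^a-\chi^b$. We sample such exchanges under Gaussian noise. Integration by parts then bounds the probability that the minimizer separates $a$ and $b$ in terms of the progress of a gradient step.

Adding and dropping constraints under one potential follows Vaidya [19]. Implications between elements are from [9], and randomized contraction is due to Karger and Stein [13]. The monotonicity used in Case 2 of Section 5 was exploited by Chakrabarty, Lee, Sidford, and Wong [4]. Other borrowed tools are credited where they occur.

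## 2. Preliminaries

Assume $f(\emptyset)=0$. Add two *terminals* $s,t$, put $W:=V\cup\{s,t\}$, and from now on let $n:=|W|$. By adding elements on which $f$ does not depend, we may assume that $n$ is large. Put

$$L:=\lceil\log_2n\rceil,\qquad K:=\text{the least power of 64 that is at least }nL^3,\qquad\theta:=K^{-1/6}.$$

We write $A\lesssim A'$ for $A\le L^{O(1)}A'$.

For the analysis, fix a minimizer of $f$, of value $f^*$. Let $X^*$ be this set together with $s$, and let $p^*$ be the incidence vector of $X^*$. When a pair $a,b$ is understood, $\chi^{ab}:=\chi^a-\chi^b$, $\Delta x:=x(a)-x(b)$, and $c_{ab}:=|\Delta p^*|$.

**Gluing.** We keep a map $\pi:V\to W$, initially the identity. An element $v\in V$ is *active* if $\pi(v)=v$, and *idle* otherwise. To *glue* an active $a$ to an active element or terminal $b$, we reset $\pi(v):=b$ whenever $\pi(v)=a$. The gluing is *wrong* if $c_{ab}=1$.

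Let $M:=3\sum_{v}(|f(\{v\})|+|f(V)-f(V\setminus\{v\})|)$, so that $M\ge3\max|f|$. Consider the arcs $(t,s)$, and $(v,s)$ and $(t,v)$ for active $v$. For $S\subseteq W$ define

$$h(S):=f(\pi^{-1}(S))-f^*[s\in S]+(f^*-f(V))[t\in S]+M\cdot(\text{number of arcs leaving }S). \tag{2}$$

Checking the four cases for $S\cap\{s,t\}$ gives:

(3) $h$ is submodular and nonnegative, $h(\emptyset)=h(W)=0$, and $h$ does not depend on idle elements. If no gluing was wrong, then $h(X^*)=0$.

We assume that no gluing was wrong until the last section, where we bound the probability of the contrary.

**Greedy vectors.** We identify $\mathbb R^V$ with the vectors on $W$ that vanish on the terminals. A *point* is a vector $y$ on $W$ with $y(s)=1$ and $y(t)=0$. A *greedy vector at $y$* consists of the increments of $h$ along an ordering of $W$ by nonincreasing $y$. The convex combinations $g$ of these vectors are the subgradients at $y$ of the convex Lovász extension $\hat h$ [15]. They satisfy

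$$g\cdot y=\hat h(y)\ge0,\qquad g\cdot y'\le\hat h(y')\ \text{ for all }y',\qquad \mathrm{sl}(g):=-g\cdot p^*\ge0. \tag{4}$$

We call $\mathrm{sl}(g)$ the *slack* of $g$. The unknown $f^*$ affects only $g(s)$ and $g(t)$. The algorithm uses only the coordinates in $V$, and all norms refer to these.

If $y(a)=y(b)$ is the only tie in $y$, then by (1) the subgradients at $y$ form a segment

$$\{g^\circ+u\chi^{ab}\mid0\le u\le w\}, \tag{5}$$

where $g^\circ$ is the greedy vector with $b$ before $a$. We then speak of a *kink* with pair $a,b$. If $w>0$, neither element is idle.

**The graph.** We keep a point $p$ and a graph on $W$ with edge lengths $\ell_e$. Each $v\ne t$ is joined to $t$ by a *permanent* edge of length 2. The other edges are *ordinary*. Their lengths are powers of 2 in $[1/K,1]$, and at the start of each iteration they satisfy $|\Delta p|\le\ell_e$.

Let $d$ be the shortest path metric. Distinct elements have distance in $[1/K,4]$, and $d(s,t)\ge1$. Let $C(U)$ be the sum of $c_e/\ell_e$ over the ordinary edges inside $U$, and let $C:=C(W)$.

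Define $H$ on $\mathbb R^V$ by $\|x\|_H^2=x^{\mathsf T}Hx:=\sum_e(\Delta x/\ell_e)^2$, and put $\|g\|_*^2:=g^{\mathsf T}H^{-1}g$. If $\|x\|_H\le1$, then $x$ is 1-Lipschitz for $d$ and $\sum_v x(v)^2\le4$.

The analysis uses the potential

$$\Psi:=\sum_{e\text{ ordinary}}\Big(1-\frac{(\Delta p)^2-2\Delta p\,\Delta p^*}{\ell_e^2}-\frac{4c_e}{\ell_e}\Big)-\frac{\|p-p^*\|_2^2}4+\#\text{gluings}-K[\text{a gluing was wrong}]. \tag{6}$$

Directly from the definition:

(7) Deleting an edge with $|\Delta p|\le\frac32\ell_e$ increases $\Psi$ by at least $(\Delta p/\ell_e)^2-1+c_e/\ell_e$. Inserting an edge with $|\Delta p|\le\frac12\ell_e$ increases $\Psi$ by at least $\frac34-5c_e/\ell_e$.

For a fixed graph, $\Psi+\|p-p^*\|_H^2$ is constant. Hence:

(8) Replacing $p$ by $p-\alpha H^{-1}q$ increases $\Psi$ by $2\alpha\,q\cdot(p-p^*)-\alpha^2\|q\|_*^2$.

Ordinary edges will be inserted in batches that obey the following rule.

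(9) The edges of a batch have a common length, and no two of them share an element of $V$. The ends of a new edge are not joined by a walk of at most $2L$ older edges of that length.

This implies:

(10) Each $U\subseteq V$ spans at most $6L^2|U|$ edges, and there are at most $7L^2n$ ordinary edges.

The counting argument is that for parallel greedy spanners [8], [3]. Consider the $m$ edges of one length inside $U$. Call a walk *increasing* if its edges come from successively later batches.

Two distinct increasing walks with $L$ edges cannot have the same start and end. Indeed, after we remove their common final part, their last edges belong to different batches, and the later of the two violates (9). So there are at most $n^2$ such walks.

Put a token on each vertex, run through the batches, and exchange the tokens at the ends of each edge. If $m\ge L|U|/2$, some token makes $L$ moves. Deleting an edge of its walk and repeating gives at least $m-L|U|/2$ increasing walks with $L$ edges. Apply this after keeping each edge with probability $1/4$. Then $m/4-L|U|/2\le n^24^{-L}\le1$, so $m\le3L|U|$. There are at most $2L$ lengths, and at most $2n$ edges of each length at the terminals. This shows (10).

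**Directions.** A vector $x\in\mathbb R^V$ is a *direction* if it is of one of three types:

(11) an *$H$-direction*, if $\|x\|_H\le\theta$;
a *Hölder direction*, if $(\Delta x)^2\le d(a,b)/K$ for all $a,b$;
an *atom on $U\subseteq V$*, if $x$ vanishes outside $U$ and is $\theta|U|^{-1/2}$-Lipschitz.

Every direction is 1-Lipschitz.

We need two standard tools. The first is due to Spielman and Teng [18].

(12) Let $A$ be a nonsingular principal submatrix of the Laplacian of a graph with $\tilde O(n)$ edges and weights between $n^{-O(1)}$ and $n^{O(1)}$. In time $\tilde O(n)$ one can construct, with high probability, a symmetric linear operator $Z$ with $(1-\varepsilon)A^{-1}\preceq Z\preceq(1+\varepsilon)A^{-1}$, where $\varepsilon=2^{-L^2}$. Applying $Z$ takes time $\tilde O(n)$.

Until Section 6 we write as if $Z=A^{-1}$. The second tool is a neighbourhood cover [2].

(13) For $\rho>0$ one can find in time $\tilde O(n)$ at most $L+1$ families, each consisting of disjoint *clusters* of diameter at most $L^2\rho$, such that each ball of radius $\rho$ lies in a cluster.

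To build one family, let the *candidates* be the vertices whose ball is not yet covered. Choose a candidate, and let $B_j$ be its ball of radius $2j\rho$ in the remaining graph. Take the first $j$ for which $B_{j+1}$ has at most twice the number of candidates and twice the degree sum of $B_j$; then $j=O(L)$. Make the ball of radius $(2j+1)\rho$ a cluster, remove it from the graph, discard the candidates in $B_{j+1}$, and repeat. The balls of the other candidates stay intact. At least half of the candidates get covered, and the degree condition pays for the shortest path computations.

## 3. Subroutines

**Proposals.** A proposal is a random change of the graph. It is found at the start of an iteration and may be executed after $p$ has moved by at most $1/(32L)$ in $H$-norm. There are two kinds.

A *pair proposal* consists of a set $U\subseteq V$ and a pair $a,b$ with $|\Delta p|\le d(a,b)/(32L)$. Neither element is idle, and at most one is a terminal. To execute it, first delete all edges inside $U$ with probability $1/(24L^2|U|)$. Next let $\ell$ be the largest power of 2 with $4L\ell\le d(a,b)$. If $\ell\ge1/K$, insert $ab$ with length $\ell$; otherwise glue the pair. The *excess* of the proposal is

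$$\max\Big\{0,\ \frac{40L\,c_{ab}}{d(a,b)}-\frac{C(U)}{24L^2|U|}\Big\}. \tag{14}$$

For $U=\emptyset$ we omit the deletion and the second term.

A *batch proposal* consists of a length $\ell\in[1/K,1]$, a set $F$ of pairs at distance at most $\ell/40$, and a set $F'$ of at most $|F|/8$ ordinary edges. It is required that $F$, with length $\ell$, obeys (9) once $F'$ is deleted. To execute it, choose a random pair in $F$, and delete each edge $e$ of a shortest path joining it with probability $5\ell_e/\ell$. Then, with probability $1/|F|$, delete $F'$ and insert $F$. Its excess is 0.

(15) Executing a proposal preserves (9), and increases $\Psi$ in expectation by at least $\frac12$ minus the excess.

For a pair this follows from (7) and (10), since $\ell>d(a,b)/(8L)$ and since $K<1/\ell$ in the case of gluing. For a batch, let $\bar c$ be the mean of $c_{ab}$ over $F$. A path joining a separated pair contains a separated edge, so the path deletions gain at least $5\bar c/\ell-\frac18$. The second step gains at least $\frac34-5\bar c/\ell-\frac18$. This shows (15).

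**Selecting a direction.** There is a number $P_0=L^{O(1)}$ with the following property.

(16) Given $g$ and a direction $x$ with $g\cdot x>0$, we can find in time $\tilde O(n)$ either a batch proposal, or an atom or Hölder direction $x'$ with $g\cdot x'\ge g\cdot x/P_0$.

We may assume that $x$ is an $H$-direction, and put $u:=x/\theta$. We use Lipschitz truncation, in the manner of [1]. For each power $\sigma$ of 2 with $n^{-1/2}<\sigma<1$, we build a set $U_\sigma\subseteq V$.

Consider each power $\rho\ge1/K$ of 2 for which the least power $\ell\ge40L^2\rho$ of 2 is at most 1. For each family in (13), form a set $F$ of pairs as follows.

- In a cluster without a terminal, repeatedly pair the remaining elements with largest and smallest $u$, as long as they differ by more than $\sigma\rho$.
- In a cluster with a terminal, pair the terminal with each $v$ having $|u(v)|>\sigma\rho$.

Let $F'$ consist of the edges of length $\ell$ with $|\Delta u|\ge\sigma\rho/(2L)$. As $\|u\|_H\le1$, we have $|F'|\le(160L^3/\sigma)^2$. A walk of at most $2L$ other edges of length $\ell$ cannot join a pair in $F$. So if $|F|\ge8(160L^3/\sigma)^2$, we have a batch proposal. Otherwise we put the paired elements of $V$ into $U_\sigma$. We also add all $v$ with $|u(v)|>\sigma/L^3$.

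If no batch is found, then $|U_\sigma|\lesssim\sigma^{-2}$. Moreover $u$ is $4\sigma$-Lipschitz on $W\setminus U_\sigma$. For pairs at distance at most $1/(160L^2)$, use a cluster containing both, with $d(a,b)\le\rho<2d(a,b)$. For the other pairs, use $|u|\le\sigma/L^3$.

One shortest path computation gives the $4\sigma$-Lipschitz extension

$$u_\sigma(v):=\min\{u(v')+4\sigma d(v,v')\mid v'\notin U_\sigma\}.$$

Put $u_1:=u$ and $U_1:=\emptyset$. For the largest power $\sigma\le n^{-1/2}$ of 2, put $u_\sigma:=0$ and $U_\sigma:=V$. Then $u$ is the sum of at most $L$ differences $u_{2\sigma}-u_\sigma$. Each is $12\sigma$-Lipschitz and supported on $\lesssim\sigma^{-2}$ elements. Scaling the one with the largest inner product with $g$ gives the required atom.

**Finding an implication.** Suppose $|p(v)|\le2$ for all $v$, and let $g_0$ be a greedy vector at $p$ that is nonzero on $V$.

(17) Let $g$ be a greedy vector at a point $z$, with $\|g-g_0\|_\infty>3n(2n)^L\|g_0\|_1$. In time $\tilde O(n)$ we can find distinct $a,b$, not idle and not both terminals, with $z(a)\ge z(b)$ and $p^*(a)\le p^*(b)$.

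Put $h_0:=h-g_0$. It can be evaluated, since $f^*$ cancels. It is nonnegative and submodular, hence subadditive, and it vanishes on the initial segments of the order of $g_0$. By (4),

$$h_0(X^*)=\mathrm{sl}(g_0)\le g_0\cdot(p-p^*)\le\tau_0:=3\|g_0\|_1.$$

As $g-g_0$ is a greedy vector of $h_0$, some initial segment $S$ of the order of $g$ has $h_0(S)>n(2n)^L\tau_0$.

For $A\subseteq W$ and $\tau>0$, compute $Y(A,\tau)$ as follows. Start with $Y=W$, scan the order of $g_0$ backwards, and remove $v\notin A$ whenever this raises $h_0(Y)$ by at most $\tau$. Then:

(18) $h_0(Y(A,\tau))\le n\tau$, and $Y(A,\tau)$ is contained in each $Z\supseteq A$ with $h_0(Z)\le\tau$.

The first part is clear. For the second, let $v\notin Z$ be scanned, and let $Q$ be the set of its predecessors. By induction, $Y\setminus\{v\}\subseteq Q\cup Z$. So removing $v$ raises the value by at most $h_0(Q\cup Z)-h_0(Q\cup Z\cup\{v\})\le\tau$, and $v$ is removed.

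The function $m(A):=\min\{h_0(Z)\mid A\subseteq Z\subseteq S\}$ is subadditive. Suppose we know $m(A)\ge\beta$, starting with $A=S$. Split $A$ into halves $A_1,A_2$. If $Y(A_1,\beta/2n)\subseteq S$, then $m(A_1)\le\beta/2$, so $m(A_2)\ge\beta/2$. Otherwise $m(A_1)>\beta/2n$, by (18).

After at most $L$ halvings we have $a\in S$ with $m(\{a\})>n\tau_0$. Hence there is a $b\in Y(\{a\},\tau_0)\setminus S$. By (18), $a\in X^*$ implies $b\in X^*$. Neither element is idle, as $m(\{a\})>0$ and $b$ was not removed. The two inequalities in (17) exclude $\{a,b\}=\{s,t\}$.

## 4. Algorithm to minimize a submodular function $f$

We use the parameters

$$J:=L^2,\quad k:=6J,\quad B:=400P_0,\quad\mu:=\frac1{500PJ^2LB},\quad\eta:=\frac\mu{100kLB}. \tag{19}$$

Here $P=L^{O(1)}$, with $P\ge40L$, is fixed in Section 5; its choice depends on $\mu/\eta$ but not on $\mu$. The step size $\alpha$ is fixed in Section 6.

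Initially $p=\chi^s$ and there are no ordinary edges. An iteration distinguishes three cases.

**Case 1:** *$|p(v)|>2$ for some $v$.* Put $q:=\mathrm{sign}(p(v))\chi^v$.

Otherwise, compute a greedy vector $g_0$ at $p$.

**Case 2:** *$g_0$ vanishes on $V$.* Then $\hat h(p)+\mathrm{sl}(g_0)=g_0\cdot(p-p^*)=0$. So $h$ vanishes on all level sets of $p$, and we return the minimizer $\pi^{-1}(\{v\mid p(v)\ge1\})$.

**Case 3:** *otherwise.* The search below gives a vector $q$ and at most one proposal.

In Cases 1 and 3 we replace $p$ by $p-\alpha H^{-1}q$. We then execute the proposal, if any, with probability $\alpha/P$. Finally we delete all ordinary edges with $|\Delta p|>\ell_e$.

**The search.** It keeps a point $z$, a greedy vector $g$ at $z$, an atom or Hölder direction $x$, the number $\Gamma:=g\cdot x>0$, and a list $\mathcal X$ of directions containing $x$.

Initially $z=p$ and $g=g_0$, and $x$ is obtained by applying (16) to $\theta H^{-1}g_0/\|g_0\|_*$. We put $\mathcal X:=\{x\}$, $\Gamma_0:=\Gamma$, and $q:=(10/P\mu)\,g_0/\Gamma_0$. Whenever (16) returns a batch proposal, the search ends with that proposal; if this happens at the start, $q:=0$. Otherwise we perform at most $J$ *trials*. Each trial ends the search or *climbs* to a new state.

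**The noise.** A trial uses a matrix $T$ with rows indexed by $V$, made of at most $k$ blocks $T_i$ of columns. If $A=EE^{\mathsf T}$ is as in (12), with $E$ a weighted incidence matrix, then $A^{-1}E$ is a block with *covariance* $A^{-1}$.

*The global block $T_0$* satisfies, for all pairs other than $\{s,t\}$ and all $\psi\in\mathbb R^V$:

(20) $\|\chi^{ab}\|_*/K\lesssim\|T_0^{\mathsf T}\chi^{ab}\|_2^2\le d(a,b)/(4L^2K)$, and $\psi=T_0\xi$ for some $\xi$ with $\|\xi\|_2^2\lesssim K\sum_e(\Delta\psi)^2/\ell_e$.

To construct it, take a block whose covariance is the inverse of the form $\sum_e(\Delta\psi)^2/\ell_e$. For each power $\rho$ of 2 in $[1/(4KL^2),4]$ and each cluster $Q$ in (13), add the column

$$\rho^{-1/2}\min\{\rho,\ d(\cdot,(W\setminus Q)\cup\{s,t\})\}.$$

Divide everything by $\sqrt K$ and by a suitable power of $L$.

The first part, and each family of clusters, contributes at most $2d(a,b)$ before scaling. This gives the upper bound in (20). For the lower bound, put $\bar d:=\min\{d(a,b),\ d(a,\{s,t\})+d(b,\{s,t\})\}$, so that $\|\chi^{ab}\|_*\le\bar d$. We may assume $d(a,\{s,t\})\ge\bar d/2$. Take $\rho$ with $\bar d/(4L^2)<\rho\le\bar d/(2L^2)$. The cluster containing the $\rho$-ball of $a$ misses $b$, and contributes $\rho$.

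*Single columns.* Each $x'\in\mathcal X$ gives a block $x'/(2L)$.

If $x$ is a Hölder direction, there are no other blocks, and we put $\mathrm{near}(g):=\|g\|_*$ and $\mathrm{far}(g):=0$. If $x$ is an atom on $U$, put $N:=|U|$ and $\sigma:=\theta/\sqrt N$, and add two more blocks.

*The near block.* Let $\mathrm{far}(g)$ be the maximum of $g\cdot u$ over the $u$ with $\|u\|_H\le1$ supported on $V\setminus U$. Let $\mathrm{near}(g)$ be the same maximum over the $H$-orthogonal complement of that subspace, which has dimension $N$. Then $\|g\|_*^2=\mathrm{near}(g)^2+\mathrm{far}(g)^2$. Take a block with covariance $H^{-1}$, project it $H$-orthogonally onto the complement, and multiply it by $\sigma/(2L)$. The result $T_{\rm near}$ satisfies $\|T_{\rm near}^{\mathsf T}g\|_2=\sigma\,\mathrm{near}(g)/(2L)$.

*The inner block.* Let $G_U$ consist of the edges inside $U$ and, for each $v\in U$, one shortest edge from $v$ to $W\setminus U$. Identify $W\setminus U$ to one grounded vertex. The graph $G_U$ has $\lesssim N$ edges, and its distances are at most those given by $d$. Define resistances and an *envelope* $\bar x$ by:

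| | resistance of $e$ | $\bar x(v)$ |
|---|---|---|
| $N\ge K^{1/3}$ | $\ell_e/K$ | $\sqrt{d(v,W\setminus U)/K}$ |
| $N<K^{1/3}$ | $\sigma^2\ell_e^2$ | $\sigma\,d(v,W\setminus U)$ |

Let $T_{\rm in}$ be $1/(2L)$ times a block whose covariance is the inverse of this grounded Laplacian. Its columns are supported on $U$. The envelope is a Hölder direction in the first case and an atom in the second. We add it to $\mathcal X$ before forming the single columns.

**A trial.** Draw independent standard normal vectors $\xi_1,\xi_2$, and uniform $\tau\in[0,1]$ and $\lambda\in[-\mu,\mu]$. Put

$$\xi:=\xi_1+\tau\xi_2,\qquad r:=T\xi=\sum_ir_i,\qquad y:=z+\lambda x+\eta r, \tag{21}$$

where $r_i$ is the contribution of block $i$.

Consider the coordinates of $\xi$, all differences $\Delta r_i$, and the $N$ coordinates of $r_{\rm near}$ in a fixed $H$-orthonormal basis. Call $\xi$ *regular* if each of these is, in absolute value, at most $L$ times its standard deviation given $\tau$. Effective resistance is at most the resistance of any path. So for regular $\xi$ each $r_i$ is a direction, and $|r_{\rm in}|<\bar x$ on $U$. Also, each block maps unit vectors to directions.

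Define the seminorm, depending on $\xi$,

$$\nu(g):=\max\big\{\theta\,\mathrm{near}(g),\ \theta\,\mathrm{far}(g),\ \max_i\|T_i^{\mathsf T}g\|_2,\ \max_i|g\cdot r_i|\big\}. \tag{22}$$

For regular $\xi$ we can compute a direction whose inner product with $g$ is at least $\nu(g)$.

We take three samples.

- **A.** Draw $\zeta\in[\Gamma/4,\Gamma/2]$ uniformly. Keeping $\xi$ fixed, minimize $\hat h(y)-\zeta\lambda$ over $\lambda\in[-\mu,\mu]$. This gives $\lambda_A$, $y_A$, and a subgradient $g_A$ at $y_A$. If $|\lambda_A|<\mu$, then $y_A$ is a kink and we choose $g_A$ with $g_A\cdot x=\zeta$.
- **B.** Draw $\zeta'\in[-9kB\Gamma,9kB\Gamma]$ uniformly. Keeping $\lambda,\xi_1,\xi_2$ fixed, let $\tau$ run through $[0,1]$. If some subgradient on this segment has inner product $\zeta'$ with $T\xi_2$, call it $g_B$, and evaluate $\nu(g_B)$ at that $\tau$.
- **C.** Let $g_C$ be the greedy vector at the random point $y$.

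By (20), $TT^{\mathsf T}\succeq n^{-O(1)}I$. So almost surely both segments meet only one tie at a time.

Each of $g_A,g_B,g_C$ that has $\nu\le2B\Gamma$ is divided by $\Gamma$ and added to $q$. If $x$ is an atom, let $g^\pm$ be greedy vectors at $y^\pm:=y_A-\eta r_{\rm in}\pm\eta\bar x$. We then apply the first rule that fits.

1. If $\nu(g)>B\Gamma$, climb to $(z,g)$.
2. If $\nu(g_A)>B\Gamma$, climb to $y_A$, with a greedy vector there of largest $\nu$.
3. If $|\lambda_A|=\mu$, end the search without a proposal.
4. If $x$ is an atom and $\theta\,\mathrm{far}(g^\pm)>B\Gamma/4$ for one of the signs, climb to $(y^\pm,g^\pm)$.
5. Otherwise propose the pair of the kink $y_A$. The accompanying set is $U$ if $x$ is an atom, and $\emptyset$ if not.

To climb to $(z',g')$, apply (16) to a direction whose inner product with $g'$ is at least $\nu(g')$. The result is the new $x$. We add it to $\mathcal X$, together with the vectors $r_0$, $r_{\rm near}$, $r_{\rm in}$. The new value satisfies $\Gamma'\ge\nu(g')/P_0>100\Gamma$.

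After $J$ climbs we have $4\|g\|_1\ge\Gamma\ge100^J\Gamma_0$, while $\|g_0\|_1\le n^{O(1)}\Gamma_0$. So (17) applies and gives a pair $a,b$. We add $\chi^{ab}/d(a,b)$ to $q$. If $\Delta p\le d(a,b)/(32L)$, we also propose this pair, with $U=\emptyset$. This ends the description of the algorithm.

**First properties.** In the analysis we pretend that a trial with irregular $\xi$ adds its vectors to $q$ and then ends the search without a proposal. This has probability at most $n^{O(1)}e^{-L^2/2}$.

A climb changes $z$ by a combination of members of $\mathcal X$ whose coefficients have total absolute value at most $2\mu$. Hence $z-p$ is $2J\mu$-Lipschitz, and so is $y-p$ for regular $\xi$. Since $2J\mu\le1/(32L)$, the proposed pairs satisfy the condition on $\Delta p$.

Moreover, $|g'\cdot(y-p)|\le4JL\mu\,\nu(g')$ for every $g'$ and every $\xi$. By (4), a vector $g'/\Gamma$ added in a trial therefore satisfies

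$$(g'/\Gamma)\cdot(p-p^*)\ge\mathrm{sl}(g')/\Gamma-8JLB\mu. \tag{23}$$

Call a state *low* if $\hat h(z)\le\mu\Gamma/10$.

(24) In a low state rule 3 does not apply, and a climb leads to a low state.

By optimality in sample A, $\lambda_A\,g_A\cdot x\le\lambda_A\zeta$. So by (4),

$$\hat h(y_A)\le\hat h(z)+\lambda_A\zeta+\eta k\,\nu(g_A). \tag{25}$$

Suppose rules 1 and 2 do not apply. If $\lambda_A=-\mu$, then (25) gives $\hat h(y_A)<0$, which is impossible. If $\lambda_A=\mu$, then monotonicity of subgradients gives the contradiction

$$0\le(g_A-g)\cdot(\mu x+\eta r)\le-\mu\Gamma/2+2\eta kB\Gamma<0.$$

Rule 1 keeps $z$ and increases $\Gamma$. Under rule 2, (25) gives $\hat h(y_A)\le\mu\Gamma+\eta kP_0\Gamma'\le\mu\Gamma'/10$. Under rule 4, (25) gives $\hat h(y_A)\le\mu\Gamma$, and hence $\hat h(y^\pm)\le\mu\Gamma+3L\eta\,\nu(g^\pm)\le\mu\Gamma'/10$. This shows (24).

## 5. The excess of a trial

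Fix the state at the start of a trial, and assume $C<K$. Scale $h$ so that $\Gamma=1$. Let $S$ be the expected total slack of the vectors that the trial adds to $q$. We show that $P=L^{O(1)}$ can be chosen so that:

(26) The expected excess of the trial's proposal is at most $PS+1/n$.

Here the excess is 0 if there is no pair proposal.

**A measure on kinks.** Let $F$ be a function of $\lambda,\tau,\xi$, a pair $a,b$, and a subgradient $g$. With the notation of (5) and (21), define

$$\langle F\rangle:=\sum_{\{a,b\}\ne\{s,t\}}\mathbb E\Big[\delta(y(a)-y(b))\int_0^wF(g^\circ+u\chi^{ab})\,du\Big], \tag{27}$$

where $\delta$ is the Dirac function. Write $R:=\|T^{\mathsf T}\chi^{ab}\|_2^2$ and $\mathrm{sl}:=\mathrm{sl}(g)$.

All our integrands vanish unless $\nu(g)\le2B$. On that set, $\|g\|_1$, $\mathrm{sl}$, and the length of the range of $u$ are at most $n^{O(1)}$. Also $R\ge n^{-O(1)}$. So the set has measure at most $n^{O(1)}$.

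Its irregular part has measure at most $n^{O(1)}e^{-L^2/8}$. Indeed, suppose the hyperplane $y(a)=y(b)$ is at least $L/2$ standard deviations from the mean. Then its density is small. Otherwise, conditioning on it shifts each linear function of $\xi$ by at most $L/2$ standard deviations. Irregular $\xi$ therefore contribute $n^{-\omega(1)}$ to each estimate below, and we omit these terms.

In sample A, the segment crosses a hyperplane at rate $|\Delta x|$. At a kink, $g\cdot x$ changes at rate $|\Delta x|$ with $u$. Since $\zeta$ has density 4, for $F\ge0$ we get

$$\mathbb E[F(g_A);\ |\lambda_A|<\mu]\le8\mu\,\langle(\Delta x)^2F\rangle. \tag{28}$$

In the same way, sample B has density $(\eta/18kB)(\Delta T\xi_2)^2[\,|g\cdot T\xi_2|\le9kB\,]$ with respect to (27). Given $\tau$ and $\xi$, the vector $\xi_2$ is normal, with mean $\tau\xi/(1+\tau^2)$ and covariance $I/(1+\tau^2)$. If $\nu(g)\le2B$, then $g\cdot T\xi_2$ has mean at most $kB$ in absolute value and standard deviation at most $2\sqrt kB$. So $|g\cdot T\xi_2|\le9kB$ with probability at least $15/16$. Also $|\Delta T\xi_2|\ge\sqrt R/10$ with probability at least $7/8$. Hence

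$$\langle R\cdot\mathrm{sl}\cdot[\nu\le2B]\rangle\lesssim S/\eta. \tag{29}$$

**Integration by parts.** Let $\omega:=\max\{0,\min\{1,2-\nu(g)/B\}\}$. Take the following data:

- a vector $\psi=T\xi^\circ$ with $\|\xi^\circ\|_2\lesssim1$;
- a $0,1$-valued function $I$ of $\lambda,\tau,\xi$ that is invariant under translating $\xi$ along $\xi^\circ$;
- a smooth increasing function $\Phi$ with $0\le\Phi(\mathrm{sl})\le\mathrm{sl}$.

Put $\Theta:=I\omega^2\Phi(\mathrm{sl})$. Along a line with direction $\xi^\circ$, the function $\Theta$ is piecewise Lipschitz, and it jumps where $g$ crosses a segment (5). Let $\partial$ denote the derivative in $g$ along $\chi^{ab}$. Gaussian integration by parts gives

$$\mathbb E\Big[\Theta\,\frac{\xi\cdot\xi^\circ}{1+\tau^2}\Big]=\mathbb E[\partial_{\xi^\circ}\Theta]+\eta\,\langle\Delta\psi\,\partial\Theta\rangle. \tag{30}$$

Here $\partial_{\xi^\circ}$ acts, for fixed $g$, only on the terms $|g\cdot r_i|$ of $\nu$. Since $\|T_i^{\mathsf T}g\|_2\le2B$ where $\omega>0$, we have $|\partial_{\xi^\circ}\omega|\le2\|\xi^\circ\|_2$. Also $|\xi\cdot\xi^\circ|\lesssim1$ outside an event of probability $n^{-\omega(1)}$. So by sample C, both expectations in (30) are $\lesssim S$ in absolute value. As $\partial\,\mathrm{sl}=-\Delta p^*$, we obtain

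$$\langle I\omega^2\Phi'\,\Delta\psi\,\Delta p^*\rangle\le L^{O(1)}S/\eta+2\langle I\omega\Phi\,|\Delta\psi|\,|\partial\omega|\rangle. \tag{31}$$

At a regular kink with $\theta\,\mathrm{far}(g)<B$, the term $\mathrm{far}$ does not affect $\omega$, and so

$$|\partial\omega|\le\gamma:=\theta\,\mathrm{near}(\chi^{ab})+2L\sqrt R. \tag{32}$$

**Case 1:** *$x$ is a Hölder direction.* Take $I=1$, $\Phi(\mathrm{sl})=\mathrm{sl}$, and $\psi:=2(p^*-p)/K$. We have $|\Delta p|\le\ell_e\le1$ on ordinary edges, and $|p|\le2$. Hence

$$\sum_e(\Delta p^*-\Delta p)^2/\ell_e\le2C+O(L^2n)=O(K).$$

By (20) we can choose $\|\xi^\circ\|_2\lesssim1$.

Now $|\Delta\psi|\le10/K$ and $|\Delta\psi|\lesssim\sqrt R$. By (20), $\gamma\lesssim KR+\sqrt R$. So $|\Delta\psi|\gamma\lesssim R$, and by (29) the right-hand side of (31) is $\lesssim S/\eta$.

At a regular kink, $|\Delta p|\le2J\mu\,d(a,b)\le\frac12$. Therefore

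$$\Delta\psi\,\Delta p^*\ge c_{ab}/K\ge c_{ab}(\Delta x)^2/d(a,b).$$

A proposal has $\omega=1$. By (28), the expectation of $c_{ab}/d(a,b)$ over proposals is $\lesssim(\mu/\eta)S$, as required.

**Case 2:** *$x$ is an atom on $U$.* Let $g^\pm$ now denote greedy vectors at $y-\eta r_{\rm in}\pm\eta\bar x$. Let $I$ indicate that both satisfy $\theta\,\mathrm{far}(g^\pm)\le B/4$. Then $I$ does not depend on the coordinates of $\xi$ in the inner block, and $I=\omega=1$ for a proposal.

Consider a regular kink with $I=1$ whose pair meets $U$. Raising elements of $U$ only adds predecessors to an element outside $U$. So by (1), $g^+\le g\le g^-$ on $V\setminus U$. The inverse of the principal submatrix of $H$ on $V\setminus U$ is entrywise nonnegative, and hence

$$\mathrm{far}(g)\le\mathrm{far}(g^+)+\mathrm{far}(g^--g^+)\le3B/(4\theta).$$

So (32) holds. The near block gives $\gamma\lesssim\sqrt{NR}$, and the single column for $x$ gives $|\Delta x|\lesssim\sqrt R$.

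We group the pairs by the power $D$ of 2 with $D\le|\Delta x|<2D$. By (28), the pairs with $D<n^{-c'}$ contribute less than $1/n^2$ to the expected excess, if $c'$ is a large constant. There remain $O(L)$ values of $D$. Fix one, and put $\rho:=D/\sigma$. Its pairs satisfy

$$\rho\le d(a,b)\le4,\qquad(\Delta x)^2/d(a,b)\le2\sigma D.$$

If $C(U)\ge960L^3N/\rho$, these pairs have excess 0 by (14). So assume $C(U)\lesssim N/\rho$.

Define

$$\varphi:=\min\{1,2|x|/D\},\qquad\psi(v):=\sigma D\,\varphi(v)\,(2p^*(v)-1),\qquad\Phi(\mathrm{sl}):=\frac{\ln(1+\rho\,\mathrm{sl})}\rho.$$

Then $\psi$ is supported on $U$, and $\Delta\psi\,\Delta p^*=c_{ab}|\Delta\psi|\ge0$ for all pairs. For separated pairs in our group this quantity is at least $\sigma D$, since one end has $\varphi=1$.

We choose $\xi^\circ$ in the inner block and bound its norm. On an edge $e$ of $G_U$,

$$(\Delta\psi)^2\le\sigma^4\rho^2\big(\min\{1,2\ell_e/\rho\}^2+4c_e[e\subseteq U]\big).$$

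The least possible $\|\xi^\circ\|_2^2$ is $4L^2$ times the sum of these squares divided by the resistances. If $N\ge K^{1/3}$, this gives

$$\|\xi^\circ\|_2^2\lesssim\sigma^4\rho^2K\,(N/\rho+C(U))\lesssim\theta^4K/N\le1. \tag{33}$$

If $N<K^{1/3}$, it gives

$$\|\xi^\circ\|_2^2\lesssim\sigma^2\rho^2\,(N/\rho^2+C(U)^2)\lesssim\theta^2N\le1. \tag{34}$$

So (31) applies. We estimate its last term, in which only pairs meeting $U$ occur.

If $c_{ab}=0$, then $|\Delta\psi|\le2\sigma|\Delta x|\lesssim\sqrt{R/N}$. Hence $\Phi\,|\Delta\psi|\,\gamma\lesssim R\cdot\mathrm{sl}$.

If $c_{ab}=1$, we use

$$2\omega\Phi\gamma\le\tfrac12\omega^2\Phi'+2\gamma^2\Phi^2/\Phi'.$$

The first term accounts for at most half of the left-hand side of (31). For the second, note that $\mathrm{sl}\le n^{O(1)}$, so

$$\Phi^2/\Phi'=\rho^{-2}(1+\rho\,\mathrm{sl})\ln^2(1+\rho\,\mathrm{sl})\lesssim\mathrm{sl}/\rho.$$

As $|\Delta\psi|\le2\sigma^2\rho$, we get $|\Delta\psi|\gamma^2\Phi^2/\Phi'\lesssim\sigma^2NR\cdot\mathrm{sl}\le R\cdot\mathrm{sl}$.

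With (29), it follows that

$$\langle I\omega^2\Phi'\,c_{ab}|\Delta\psi|\rangle\lesssim S/\eta. \tag{35}$$

Now consider the proposals in our group. Those with $\rho\,\mathrm{sl}(g_A)\le1$ have $\Phi'\ge\frac12$. By (28) and (35), they contribute $\lesssim(\mu/\eta)S$ to the expectation of $c_{ab}/d(a,b)$. The others have $1/d(a,b)\le1/\rho<\mathrm{sl}(g_A)$. Since $g_A$ is added to $q$, they contribute at most $S$.

Sum over $D$. The ratio $\mu/\eta=100kLB$ and all hidden powers of $L$ are independent of $P$. This proves (26).

## 6. Running time of the algorithm

We have $\Gamma_0\ge\theta\|g_0\|_*/P_0$, and each vector added in a trial has $\|\cdot\|_*\le3B/\theta$. So in all cases $\|q\|_*\le Q/\theta$ for some $Q=L^{O(1)}$. Put

$$\alpha:=\frac{\theta^2}{10PQ^2}.$$

Then $p$ moves by at most $\theta\le1/(32L)$ in $H$-norm, as Section 3 requires, and $\alpha\|q\|_*^2\le1/(10P)$. We claim:

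(36) If $C<K$ and no gluing was wrong, then an iteration in Case 1 or 3 increases $\Psi$ in expectation by at least $\alpha/(4P)$.

By (7), the final deletions do not decrease $\Psi$. In Case 1, $q\cdot(p-p^*)\ge1$, and (8) gives the claim. In Case 3, by (8) and (15), the expected increase divided by $\alpha$ is at least

$$2\,\mathbb E[q\cdot(p-p^*)]-\frac1{10P}+\frac{\Pr[\text{proposal}]}{2P}-\frac{\mathbb E[\text{excess}]}P. \tag{37}$$

The term of $q$ containing $g_0$ contributes a nonnegative amount to $q\cdot(p-p^*)$. It contributes at least $1/P$ if the initial state is not low.

The other terms contribute their slacks, less a total of at most $24J^2LB\mu+2J\mu\le1/(20P)$. This follows from (23), and from $\Delta p\ge-2J\mu\,d(a,b)$ for the pair given by (17). For that pair the slack is $c_{ab}/d(a,b)$, because $p^*(a)\le p^*(b)$. By (26) and $P\ge40L$, the slacks pay for the last term of (37), up to $J/n$.

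Suppose the initial state is low. By (24), unless some $\xi$ is irregular, the search ends with a proposal or with a pair having $\Delta p/d(a,b)>1/(32L)$. In the latter event that pair contributes at least $1/P$ to $q\cdot(p-p^*)$. So whether or not the initial state is low, (37) is at least

$$\frac1P\Big(\frac12-\frac1{10}-\frac1{10}\Big)-\frac{2J}n\ge\frac1{4P}.$$

This shows (36).

Say that the run *fails* when $C\ge K$ or a gluing is wrong. Initially $\Psi\ge-n/4$. By (7) and (10), between iterations we have $\Psi\le7L^2n+n$, and $\Psi\le7L^2n+n-K$ upon failure.

Stop the run when it reaches Case 2, when it fails, or after $i_{\max}:=\lceil320PL^2n/\alpha\rceil$ iterations. Let $i$ be the number of completed iterations. Summing (36) gives

$$\frac\alpha{4P}\,\mathbb E[i]+K\Pr[\text{failure}]\le8L^2n. \tag{38}$$

So failure has probability at most $8/L$, and $i=i_{\max}$ has probability at most $1/10$. In the remaining event the run returns a minimizer. Note that

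$$i_{\max}=\tilde O(n/\theta^2)=\tilde O(n^{4/3}).$$

It remains to see that an iteration takes $\tilde O(n)$ steps. The graph has $\tilde O(n)$ edges by (10). An iteration consists of $L^{O(1)}$ sorts, shortest path computations, applications of (12), greedy vectors, and scans as in (18). In a greedy vector or a scan, each element of $V$ enters or leaves the queried set $O(1)$ times.

Samples A and B are found by bisection, as the relevant inner product is monotone along each segment. Let $\varepsilon'$ be a small inverse power of $n$. Taking a union bound over $1/\varepsilon'$ equally spaced points, the probability that the segment has two ties within parameter distance $\varepsilon'$ is at most $n^{O(1)}\varepsilon'$. So with high probability $O(L)$ bisections isolate the kink, and (5) gives the subgradient.

Finally, replace each inverse by the operator $Z$ of (12). The blocks remain fixed linear maps, and the inner block remains supported on $U$. The covariances of the global and inner blocks change by a factor $1\pm O(\varepsilon)$. The near block, and the step of $p$, change by at most $n^{O(1)}\varepsilon$. For an atom we define $\mathrm{near}(g)$ as $(2L/\sigma)\|T_{\rm near}^{\mathsf T}g\|_2$ with the actual block. Both $\mathrm{near}(g)$ and $\mathrm{far}(g)$ are then within $n^{O(1)}\varepsilon\|g\|_*$ of their exact values. We halve the vectors $\theta H^{-1}g/\|g\|_*$, so that they remain directions, and double $P_0$. As $\varepsilon=2^{-L^2}$, the remaining errors are absorbed by the constants above.

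The probability that a run meets an irregular $\xi$, or an unsuccessful bisection or solver, is at most $1/n$. We abandon a run that exceeds its time bound or reaches an undefined step. Thus one run takes $\tilde O(n^{7/3})$ steps and returns a minimizer with probability at least $1/2$. Performing $O(\log n)$ independent runs and keeping the best set proves the theorem.

**Note.** The exponent is determined by (33) and (34). An atom on $N$ elements can be handled if $\theta^4K\le N$ or $\theta^2N\le1$, and these ranges meet at $\theta=K^{-1/6}$. We leave open whether $\tilde O(n^2)$ steps suffice.
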